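\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\calB}{\mathcal B}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calP}{\mathcal P}
\newcommand{\calS}{\mathcal S}
\newcommand{\sfO}{\mathsf O}
\newcommand{\sfE}{\mathsf E}

\title{\bf Unbiased Multilevel Monte Carlo with $k$ function evaluations: antithetic differences meet the jackknife}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unbiased multilevel estimator of a function of an expectation, $g(\bE[H])$, rests on an antithetic difference of three values of $g$. We ask whether three values are necessary, and what more values would buy. We prove that an estimator which evaluates a smooth black-box $g$ at most $k$ times can be unbiased, have finite variance, and use a number $T$ of samples with $\bE[T^r]<\infty$ if and only if $r<k-1$. Thus two evaluations cannot give a finite expected cost, the infinite variance of the antithetic estimator's cost is unavoidable with three, and a fourth evaluation removes it. The threshold is a case of an exact integral test that also covers higher moments of the output. The lower bound holds for adaptive, nonlinear procedures, even when the samples are coin flips. The upper bound uses antithetic differences of arbitrary order. It accepts unbiased MCMC outputs as samples, needs smoothness only near $\bE[H]$, and asymptotically matches the efficiency of the plug-in estimator.
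\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose a subroutine $\calS$ returns i.i.d.\ random vectors $H_1,H_2,\ldots$ with unknown mean $\mu$, and we want an unbiased estimator of $g(\mu)$. \citet{ww} showed that this setting covers intractable distributions, since $\calS$ can be the unbiased Markov chain Monte Carlo (MCMC) estimator of \citet{joa}. The known methods use a random number $T$ of inputs. The following examples differ in how much they ask about $g$, and also in the tail of $T$.

\begin{example}[Plain difference]\label{eg:plain}
Draw a level $n$ with probability $p_n$, as in \citet{mcleish} and \citet{rg}. Let $Y$ be the mean of $2^n$ inputs, and let $Y^\sfO,Y^\sfE$ be the means of the odd and the even ones. The correction $g(Y)-g(Y^\sfO)$ uses two values of $g$. When $Dg(\mu)\cdot H$ is not constant, its second moment is of order $2^{-n}$, and no choice of $(p_n)$ makes both the variance and $\bE[T]$ finite.
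\end{example}

\begin{example}[Antithetic difference]\label{eg:anti}
The correction $g(Y)-\frac12\{g(Y^\sfO)+g(Y^\sfE)\}$ uses three values \citep{bg,bgp,ww}. Its second moment is typically of order $4^{-n}$. A finite variance is now compatible with $\bE[T]<\infty$, but not with $\bE[T^2]<\infty$.
\end{example}

\begin{example}[Taylor series]
A randomly truncated Taylor series can give $T$ a geometric tail \citep{bcg,ccs}. It needs derivatives of $g$ of every order, and a suitable expansion point.
\end{example}

The tail of $T$ matters because a parallel computation ends only when its slowest replicate does \citep{wbg}. \citet{ccs} point to the infinite variance of the cost as a drawback of multilevel debiasing.

\citet[Section 3.1.2]{ww} ask whether Example~\ref{eg:anti} can be replaced by Example~\ref{eg:plain}, and explain why it cannot. This excludes one formula with two values of $g$. Could a cleverer use of two values succeed? Is the heavy tail in Example~\ref{eg:anti} a defect of that design, or of every design with three values? In general, \emph{how light can the cost of an unbiased estimator be if each replicate evaluates $g$ at most $k$ times?} We have not found this question in the literature. Three lines of work come close.

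\begin{itemize}
\item (Particular multilevel designs.) The variance rates in Examples~\ref{eg:plain} and~\ref{eg:anti} are well known; see also \citet{hggt}. Multilevel Richardson--Romberg extrapolation \citep{lp} improves the bias, while keeping the variance rate of the level corrections.
\item (A known function.) For Bernoulli factories, \citet{np}, \citet{hnp} and \citet{taylor} relate the tail of $T$ to the smoothness of $g$ or to its approximation by polynomials. There $g$ is completely known, and the obstruction is its roughness.
\item (A known point.) Evaluations are counted in zeroth-order optimization. \citet{mh} build unbiased gradient estimators from one to four evaluations by randomizing among the terms of a telescoping series, a device that we also use. The argument of the function is known in that problem, so there is no sampling cost.
\end{itemize}

We answer the question exactly. By Theorem~\ref{thm:main}, a procedure with $k$ evaluations can be unbiased for all smooth $g$, with output $W$ satisfying $\bE|W|^q<\infty$ and with $\bE[\psi(T)]<\infty$, if and only if
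\begin{equation}\label{eq:test}
\int_1^\infty \psi(t)^{1-1/q}\,t^{-(k+1)/2}\,dt<\infty .
\end{equation}
For $q=2$ and $\psi(t)=t^r$ this reads $r<k-1$. So the antithetic difference uses the fewest evaluations that allow a finite expected cost, and it has the best tail exponent for that number. On the other hand, Algorithm~1 of \citet{ww} makes four evaluations in all, counting its base term $g(H_1)$. Placed differently, four evaluations give a cost with finite variance.

The upper bound comes from antithetic differences whose second moments decay like $2^{-(k-1)n}$. The lower bound comes from a change of variables: a procedure with $k$ evaluations cannot distinguish $g$ from a polynomial of degree less than $k$, and the resulting map between polynomials preserves volume even when the evaluations are adaptive.

Section~\ref{sec:identity} presents the identity behind the construction. Section~\ref{sec:estimator} gives the estimator, the lower bound and their consequences. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:future} lists open questions. The proofs of the technical lemmas are in the Appendix.

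\subsection{Notations}

The function $g$ is Borel on a Borel set $\calD\subset\bR^m$ with nonempty interior $\calD^\circ$. We write $\|x\|$ for the Euclidean norm, $\|Z\|_q$ for the $L^q$ norm of a random variable, and $[d]=\{1,\ldots,d\}$. Shifts and differences are $\tau_vg(x)=g(x+v)$ and $\nabla_v=\tau_v-1$. If $\beta=j+\alpha$ with $j$ an integer and $0<\alpha\le1$, we call $g$ \emph{$\beta$-smooth} on a closed ball when it has $j$ continuous derivatives there and $D^jg$ is $\alpha$-H\"older. Constants $C$ may change from line to line.

A \emph{$k$-point estimator} is a randomized procedure which at each step calls $\calS$, or asks for the value of $g$ at a point of $\calD$, or stops and returns a number. Each action is a Borel function of its random seed and of all it has observed. It asks for at most $k$ values and has no other information about $g$. Its output is $W=W(g)$, and its number of calls to $\calS$ is $T=T(g)$, which we take to be at least one. Unbiasedness includes almost sure termination and integrability.

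A \emph{gauge} is a continuous increasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and $c_0\psi(t)\le\psi(2t)\le c_1\psi(t)$ for some $1<c_0\le c_1$. Examples are $t^r$ and $t^r/\log^c(t+t_0)$, for $r>0$ and $t_0$ large.

\section{A Polarization Identity: antithetic differences meet the jackknife}\label{sec:identity}

The antithetic difference is small because it vanishes when $g$ is affine. A correction that vanishes for quadratic $g$ cannot telescope the plug-in estimators, because their bias for a quadratic changes with the level. We therefore telescope a different sequence.

For $y_1,\ldots,y_d\in\bR^m$ and nonempty $F\subset[d]$, let $\bar y_F$ be the average of the $y_i$ with $i\in F$. Define
\begin{equation}\label{eq:J}
Jg(y_1,\ldots,y_d)=\frac1{d!}\sum_{\emptyset\ne F\subset[d]}(-1)^{d-|F|}\,|F|^d\,g(\bar y_F).
\end{equation}
When the $y_i$ are block means, this is a higher-order jackknife \citep{sgo}. On polynomials it is the classical polar form, or blossom \citep{ramshaw}.

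\begin{lemma}\label{lem:polar}
If $P$ is a polynomial of degree at most $d$, then $JP$ is affine in each argument. If $P$ is affine, then $JP(y_1,\ldots,y_d)=P(\bar y_{[d]})$.
\end{lemma}

\begin{proof}
The homogeneous polynomial $\hat P(t,x)=t^dP(x/t)$ is the diagonal of a symmetric $d$-linear form $M$. The polarization formula states that
\[
M(z_1,\ldots,z_d)=\frac1{d!}\sum_{\emptyset\ne F\subset[d]}(-1)^{d-|F|}\hat P\Big(\sum_{i\in F}z_i\Big).
\]
With $z_i=(1,y_i)$ the right side is $JP(y_1,\ldots,y_d)$. This proves the first claim, and shows that $JP(y,\ldots,y)=P(y)$. If $P$ is affine, then \eqref{eq:J} is a symmetric linear combination of the $P(y_i)$, and its weights sum to one.
\end{proof}

Now split every block in two. With $y_i=\frac12(y_i^\sfO+y_i^\sfE)$, define the \emph{antithetic difference of order $d$} by
\begin{equation}\label{eq:Gamma}
\Gamma g=Jg(y_1,\ldots,y_d)-2^{-d}\sum_{e\in\{\sfO,\sfE\}^d}Jg(y_1^{e_1},\ldots,y_d^{e_d}).
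\end{equation}
For $d=1$ this is Example~\ref{eg:anti}. By Lemma~\ref{lem:polar},
\begin{equation}\label{eq:vanish}
\Gamma P=0\qquad\text{for every polynomial $P$ of degree at most $d$.}
\end{equation}
Each term of the sum in \eqref{eq:Gamma} is a jackknife built on blocks of half the size, so the expectations telescope. However, $\Gamma g$ involves many values of $g$: eleven already for $d=2$. The next section shows that $d+2$ values per replicate suffice, in every dimension $m$.

\section{Unbiased estimators with $k$ evaluations}\label{sec:estimator}

\subsection{Constructing the estimator}

Fix $k\ge2$, and put $d=\max\{k-2,1\}$.

\subsubsection{Splitting into collinear differences}

A \emph{rule} is a finite sum $\Lambda g=\sum_i c_i\,g(\sum_{j=1}^e\alpha_{ij}y_j)$, where the $\alpha_{ij}$ are nonnegative rationals with $\sum_j\alpha_{ij}=1$. The same coefficients define a rule in every dimension.

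\begin{lemma}\label{lem:split}
Let $s\ge1$, and suppose that a rule vanishes, in every dimension, on polynomials of degree less than $s$. Then $\Lambda g$ is a finite sum of terms $c\,\nabla_v^sg(x)$, where $x$ is an affine combination of the $y_j$, and $v$ is a linear combination of them whose coefficients sum to zero. All coefficients depend only on the rule and on $s$.
\end{lemma}

Each term uses $s+1$ equally spaced values of $g$ on a line. The proof in Appendix~\ref{app:split} is constructive.

\subsubsection{The domain problem}

Averages of unbiased MCMC outputs may leave $\calD$, or come close to a singularity of $g$. A routine truncation deals with both. Fix an integer $b\ge1$ and put $L_n=1+\log(b2^n)$ for $n\ge0$. Let
\[
g_n(x)=\max\{-L_n,\min\{g(x),L_n\}\}\quad(x\in\calD),\qquad g_n(x)=0\quad(x\notin\calD).
\]
At most one evaluation of $g$ gives $g_n(x)$ for all $n$.

\subsubsection{The algorithm}

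Level $n$ uses $db2^n$ inputs, in $d$ blocks of size $b2^n$ with means $Y_1,\ldots,Y_d$. For $n\ge1$, let $Y_i^\sfO,Y_i^\sfE$ be the means of the two halves of block $i$. Let $\bar H$ be the mean of the first $db$ inputs. Set
\[
\Delta_0=Jg_0(Y_1,\ldots,Y_d)-g_0(\bar H),\qquad
\Delta_n=\Gamma g_n+J(g_n-g_{n-1})(Y_1^\sfO,\ldots,Y_d^\sfO)\quad(n\ge1),
\]
where $\Gamma$ is taken at the half-block means. With $e_n=\bE[Jg_n(Y_1,\ldots,Y_d)]$ at level $n$, we have $\bE[\Delta_n]=e_n-e_{n-1}$ for $n\ge1$. Hence
\begin{equation}\label{eq:telescope}
\bE[g_0(\bar H)]+\sum_{j=0}^n\bE[\Delta_j]=e_n .
\end{equation}

We now cut $\Delta_n$ into \emph{pieces} that use at most $k$ evaluations each. By \eqref{eq:vanish} and Lemma~\ref{lem:split}, $\Gamma g_n$ is a sum of differences of order $k-1$. The term $J(g_n-g_{n-1})$ is a sum of single evaluations. If $k\le3$ then $\Delta_0=0$. If $k\ge4$, Lemmas~\ref{lem:polar} and~\ref{lem:split} write $\Delta_0$ as a sum of second differences. After adding zero pieces,
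\[
\Delta_n=\Delta_{n,1}+\cdots+\Delta_{n,K},
\]
with $K$ depending only on $k$. Let $X_{n,i}$ be the first point used by $\Delta_{n,i}$, or $Y_1$ for a zero piece.

\begin{algorithm}[htbp]
\caption{Unbiased multilevel estimator with $k$ evaluations}\label{alg}
\textbf{Input:} the subroutine $\calS$, the function $g$, a block size $b$, and positive probabilities $(p_n)_{n\ge0}$. Put $\theta=1/(1+\log b)$.
\begin{enumerate}
\item With probability $1-\theta$, make $db$ calls to $\calS$ and \textbf{return} $W=g_0(\bar H)$.
\item Otherwise draw $N$ from $(p_n)$ and $I$ uniformly from $[K]$, and make $db2^N$ calls to $\calS$.
\item Toss a fair coin and \textbf{return}
\[
W=g_0(X_{N,I})+\frac{2K}{\theta p_N}\Delta_{N,I}\ \text{ on heads},\qquad W=2g_0(\bar H)-g_0(X_{N,I})\ \text{ on tails}.
\]
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg} is a $k$-point estimator. On heads there is no evaluation left for $g_0(\bar H)$, so a value already needed for the piece takes its place. The tails branch cancels this substitution in expectation. When evaluations are cheap, one can use all of $\Delta_N$ instead of $K\Delta_{N,I}$.

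\subsection{Theoretical results}

We first state the threshold. Its two directions are proved in stronger forms in Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $2\le q<\infty$, and let $\psi$ be a gauge. The integral condition \eqref{eq:test} holds if and only if there is a $k$-point estimator with the following properties, for every bounded input with mean $\mu\in\calD^\circ$.
\begin{enumerate}
\item For every $g\in C^\infty(\bR^m)$, we have $\bE[W]=g(\mu)$ and $\|W\|_q+\bE[\psi(T)]<\infty$.
\item The quantity $\|W\|_q+\bE[\psi(T)]$ is bounded as $g$ ranges over any bounded set of polynomials of degree less than $k$.
\end{enumerate}
\end{theorem}

Property 2 concerns a finite-dimensional space of functions. It follows from Property 1 whenever $W=\sum_jw_jg(X_j)$ and $T,w_j,X_j$ do not depend on $g$.

For $\psi(t)=t^r$, the condition is $2r(1-1/q)<k-1$. It also decides the boundary case. For $k\ge2$, a finite variance is compatible with $\bE[T^{k-1}/\log^c(1+T)]<\infty$ exactly when $c>2$.

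\subsubsection{The upper bound}

Fix $2\le q<\infty$ and $1\le\beta\le k-1$.

\begin{assumption}[Local smoothness]\label{ass:smooth}
The function $g$ is $\beta$-smooth on a closed ball in $\calD$ of radius $\epsilon>0$ centered at $\mu$.
\end{assumption}

\begin{assumption}[Moment]\label{ass:moment}
$\bE\|H_1\|^l<\infty$ for some $l>q\beta$.
\end{assumption}

The algorithm does not need to know the ball, and nothing is assumed about $g$ outside it. For the estimator of \citet{joa}, Assumption~\ref{ass:moment} holds for all $l$ when the test function is bounded and the meeting time has a geometric tail. Indeed, the estimator is then bounded by a multiple of one plus the meeting time.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:moment} hold, and let $\psi$ be a gauge with
\begin{equation}\label{eq:series}
\sum_{n\ge0}\psi(2^n)^{1-1/q}\,2^{-n\beta/2}<\infty .
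\end{equation}
Run Algorithm~\ref{alg} with $p_n\propto\psi(2^n)^{-1/q}2^{-n\beta/2}$. Then:
\begin{enumerate}
\item $\|W\|_q<\infty$ and $\bE[\psi(T)]<\infty$. The bounds depend on $g$ only through $\epsilon$ and its $\beta$-smoothness norm on the ball.
\item $\bE[W]=g(\mu)$.
\item If $\inf_{t\ge1}\psi(t)/t>0$, then $\var(W)\,\bE[T]\to\var(Dg(\mu)\cdot H_1)$ as $b\to\infty$.
\end{enumerate}
\end{theorem}

The limit in Statement 3 is the asymptotic variance of the plug-in estimator. So neither unbiasedness nor the cap on evaluations costs any efficiency in the limit. \citet{vihola} proved a result of this kind for stratified multilevel estimators, without a cap. For $q=\beta=2$ and $\psi(t)=t$, our level distribution is $p_n\propto2^{-3n/2}$, as in \citet{bg}.

The next lemma contains the estimates we need. It is proved in Appendix~\ref{app:levels}. Put $\beta'=\min\{\beta,2\}$.

\begin{lemma}\label{lem:levels}
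Under Assumptions~\ref{ass:smooth} and~\ref{ass:moment}, we have $e_n\to g(\mu)$ and
\[
\|\Delta_{n,i}\|_q\le Cb^{-\beta'/2}2^{-n\beta/2},\qquad
\|g_0(X_{n,i})-g(\mu)\|_q+\|g_0(\bar H)-g(\mu)\|_q\le Cb^{-1/2}.
\]
If $\beta>1$, then also $\|g_0(\bar H)-g(\mu)-Dg(\mu)\cdot(\bar H-\mu)\|_2\le Cb^{-\beta'/2}$. The constant $C$ does not depend on $b,n,i$, and depends on $g$ only as in Statement 1.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Statement 1.} Both $\sum_np_n\psi(2^n)$ and $\sum_np_n^{1-q}2^{-nq\beta/2}$ are constant multiples of \eqref{eq:series}. The first sum and the doubling property of $\psi$ give $\bE[\psi(T)]<\infty$. The second sum and Lemma~\ref{lem:levels} give
\begin{equation}\label{eq:corr}
\|\Delta_{N,I}/p_N\|_q\le Cb^{-\beta'/2}.
\end{equation}
The other terms in $W$ are bounded by $3L_0$.

\emph{Statement 2.} The terms $\pm g_0(X_{N,I})$ cancel in expectation. By \eqref{eq:corr} we may use Fubini's theorem, which gives $\bE[W]=\bE[g_0(\bar H)]+\sum_n\bE[\Delta_n]$. By \eqref{eq:telescope} this equals $\lim e_n=g(\mu)$.

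\emph{Statement 3.} Here \eqref{eq:series} and $q\ge2$ force $\beta>1$, and $\sum_np_n2^n<\infty$. Thus $\bE[T]=db(1+O(\theta))$. Conditioning on the branch and using Lemma~\ref{lem:levels} and \eqref{eq:corr},
\[
\var(W)=(1-\theta)\,\|g_0(\bar H)-g(\mu)\|_2^2+O\big(\theta b^{-1}+\theta^{-1}b^{-\beta'}\big).
\]
The error term is $o(1/b)$ because $\beta'>1$. By the last part of Lemma~\ref{lem:levels}, the first term is $\var(Dg(\mu)\cdot H_1)/(db)+o(1/b)$.
\end{proof}

\subsubsection{The lower bound}

In this subsection $\calD=\bR$, and under $\bP_u$ the inputs are Bernoulli with mean $u$. Let $\calP$ be the space of polynomials of degree less than $k$, identified with $\bR^k$ through their coefficients. It carries the Euclidean norm and Lebesgue measure $dQ$. Let $\calB$ be its closed unit ball.

\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $1<q\le\infty$, let $\psi$ be a gauge, and let $j\ge0$ be any integer. Suppose that a $k$-point estimator satisfies the following for every $u$ in a Borel set $A\subset(0,1)$ of positive Lebesgue measure.
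\begin{enumerate}
\item $\bE_u[W(Q+h)]=Q(u)+h(u)$ for all $Q\in\calB$ and all $h\in C_c^\infty(0,1)$ with $\|h\|_{C^j}\le1$.
\item $\sup_{Q\in\calB}\big\{\|W(Q)\|_{L^q(\bP_u)}+\bE_u[\psi(T(Q))]\big\}<\infty$.
\end{enumerate}
Then \eqref{eq:test} holds.
\end{theorem}

So when \eqref{eq:test} fails, an unbiased estimator violates the moment bounds at almost every mean, and does so on polynomials of degree less than $k$.

We need three lemmas, proved in Appendix~\ref{app:lower}. For $X=(x_1,\ldots,x_k)\in\bR^k$, let $\Pi_Xh\in\calP$ be the interpolant of $h$ at $X$, in the Hermite sense at repeated nodes. Let $X(g)$ list the points queried in the run on $g$, padded with zeros to length $k$. Put $W=0$ on runs that do not stop.

\begin{lemma}[Change of variables]\label{lem:change}
Fix the seed, the input sequence and a smooth function $h$. There is a Borel bijection $Q\mapsto Q^*$ of $\calP$, preserving Lebesgue measure, such that the runs on $Q+h$ and on $Q^*$ coincide and $Q=Q^*-\Pi_{X(Q^*)}h$.
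\end{lemma}

\begin{lemma}[Interpolation]\label{lem:interp}
If $h\in C_c^\infty(0,1)$, then $\sup_{X\in\bR^k}\|\Pi_Xh\|\le C_k\|h\|_{C^{k-1}}$.
\end{lemma}

Define
\[
R_u=\sqrt T+\Big|\sum_{i\le T}(H_i-u)\Big|.
\]
The third lemma says that a run cannot resolve the mean on scales finer than $1/R_u$. Call $Z$ \emph{observable} if it is a Borel function of the seed and of $(H_1,\ldots,H_T)$.

\begin{lemma}[Resolution]\label{lem:resolution}
Fix $g$, an integer $a\ge1$ and $\delta>0$. Let $t>0$ and $u_i=u+it\in[\delta,1-\delta]$ for $0\le i\le a$. Suppose that under each $\bP_{u_i}$ the run stops almost surely and the observable variable $Z$ is integrable. Then
\[
\Big|\sum_{i=0}^a(-1)^i\binom ai\bE_{u_i}[Z]\Big|\le C_{a,\delta}\sum_{i=0}^a\bE_{u_i}\big[|Z|\min\{1,tR_{u_i}\}^a\big].
\]
Moreover, $\bE_u[\psi(R_u^2)]\le C_\psi\,\bE_u[\psi(T)]$ for every gauge $\psi$ and every $u$ at which the run stops almost surely.
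\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: a finite integral.} Put $\varphi=\psi^{1-1/q}$, which is a gauge. By H\"older's inequality, hypothesis 2 and Lemma~\ref{lem:resolution}, the Borel function
\[
F(u)=\int_\calB\bE_u\big[|W(Q)|\,\varphi(R_u^2)\big]\,dQ
\]
is finite on $A$. Here and below, $R_u$ refers to the run on $Q$. After shrinking $A$, we may assume that $F$ is bounded on $A$ and that $A\subset[\delta,1-\delta]$.

Since $\varphi$ is a gauge, there are $0<r_0\le r_1$ with $C^{-1}\lambda^{r_0}\le\varphi(\lambda x)/\varphi(x)\le C\lambda^{r_1}$ for all $\lambda\ge1$ and $x>0$. So $\varphi(t^{-2})/\varphi(R^2)$ is at most $C(tR)^{-2r_1}$ when $tR\le1$, and at most $C(tR)^{-2r_0}$ when $tR\ge1$. Fix an integer $a>2r_1$. Then for every $R>0$,
\begin{equation}\label{eq:gauge}
\int_0^\infty\varphi(t^{-2})\min\{1,tR\}^a\,\frac{dt}t\le C\varphi(R^2).
\end{equation}

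\emph{Step 2: replacing a bump by polynomials.} Let $A_t=\{u:u,u+t,\ldots,u+at\in A\}$. Translation is continuous in $L^1$, so there is $t_0\in(0,\delta)$ such that $A_t$ has at least half the measure of $A$ for $0<t<t_0$. Fix such a $t$ and a point $u\in A_t$.

Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and let $h(x)=\eta\,\chi((x-u)/t)$. By Lemma~\ref{lem:interp},
\begin{equation}\label{eq:bump}
\sup_X\|\Pi_Xh\|\le C\eta\,t^{-(k-1)}.
\end{equation}
Choose $\eta>0$ so small that the right side is at most $1/2$ and $\|h\|_{C^j}\le1$.

Fix a Lipschitz probability density $\rho$ on $\calP$ supported in $\frac12\calB$. By Lemma~\ref{lem:change}, for every $v\in A$,
\[
\int\rho(Q)\,\bE_v[W(Q+h)]\,dQ=\int_\calB\bE_v\big[\rho(Q-\Pi_{X(Q)}h)\,W(Q)\big]\,dQ .
\]
Fubini's theorem is justified by the same identity with $|W|$ in place of $W$, whose right side is finite by hypothesis 2. Subtract the identity for $h=0$ and use hypothesis 1. This gives
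\begin{equation}\label{eq:repr}
h(v)=\int_\calB\bE_v[Z(Q)]\,dQ,\qquad Z(Q)=W(Q)\big\{\rho(Q-\Pi_{X(Q)}h)-\rho(Q)\big\}.
\end{equation}
The variable $Z(Q)$ is observable in the run on $Q$, and $|Z(Q)|\le C\eta t^{-(k-1)}|W(Q)|$ by \eqref{eq:bump}.

\emph{Step 3: one scale.} We have $h(u)=\eta$ and $h(u+it)=0$ for $i\ge1$. Take the $a$-th difference of \eqref{eq:repr} over $v=u,\ldots,u+at$ and apply Lemma~\ref{lem:resolution}. The factor $\eta$ cancels, leaving
\[
t^{k-1}\le C\sum_{i=0}^aG(u+it,t),\qquad G(v,t)=\int_\calB\bE_v\big[|W(Q)|\min\{1,tR_v\}^a\big]\,dQ ,
\]
with $C$ independent of $u$ and $t$. Integrating over $u\in A_t$ gives $t^{k-1}\le C\int_AG(v,t)\,dv$.

\emph{Step 4: all scales.} Multiply by $\varphi(t^{-2})/t$ and integrate. By \eqref{eq:gauge},
\[
\int_0^{t_0}t^{k-1}\varphi(t^{-2})\,\frac{dt}t\le C\int_AF(v)\,dv<\infty .
\]
Taking $t^{-2}$ as the new variable gives \eqref{eq:test}.
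\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition \eqref{eq:test} forces $k\ge2$, and it is equivalent to \eqref{eq:series} with $\beta=k-1$. So it is sufficient by Theorem~\ref{thm:upper}.

Conversely, choose a segment $[y_0,y_1]\subset\calD^\circ$ and an affine function $\lambda:\bR^m\to\bR$ with $\lambda(y_0)=0$ and $\lambda(y_1)=1$. Given Bernoulli variables $\xi_i$ and a smooth function $\phi$ on $\bR$, run the estimator on the inputs $y_{\xi_i}$ and the function $g=\phi\circ\lambda$. This is a $k$-point estimator of $\phi(u)$, and Theorem~\ref{thm:lower} applies to it.
\end{proof}

The same proof gives two extensions.
\begin{itemize}
\item \emph{Derivatives.} Lemma~\ref{lem:change} is proved for a stronger oracle, which returns $g^{(i)}(x)$ when $x$ is queried for the $(i+1)$-th time. So Theorem~\ref{thm:main} is unchanged if all partial derivatives of orders $0,\ldots,i$ at a point are available at the price of $i+1$ evaluations. In particular, the value and the full gradient at one point do not suffice for finite variance and finite expected cost.
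\item \emph{Polynomials.} If $\calD$ is bounded, unbiasedness for all polynomials $g$, together with Property 2, already forces \eqref{eq:test}. All nodes then lie in a compact interval containing $[0,1]$. In Step 2, replace $h$ by a polynomial close to it in $C^{k-1}$ on that interval. Newton's formula preserves \eqref{eq:bump}, and the $a$-th difference in Step 3 remains at least $\eta/2$ in absolute value.
\end{itemize}

\subsection{Completion time and bounded outputs}

As in \citet{wbg}, suppose that each replicate runs on its own processor, and call the longest running time the completion time.

\begin{corollary}\label{cor:time}
Let $k\ge3$, and let Assumptions~\ref{ass:smooth} and~\ref{ass:moment} hold with $\beta=k-1$ and $q=2$. Suppose the running time of $\calS$ has a finite $(k-1)$-th moment. Averaging replicates of Algorithm~\ref{alg} attains mean square error $\varepsilon^2$ with expected total cost $O(\varepsilon^{-2})$ and expected completion time $O(\varepsilon^{-2/r})$, for every $1\le r<k-1$.

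Conversely, let $r>k-1$. No $k$-point estimator satisfying hypothesis 1 of Theorem~\ref{thm:lower} can have, for every $u\in A$, both $\bE_u[W^2]$ and $\sup_MM^{-1/r}\bE_u[\max_{i\le M}T_i]$ bounded over $\calB$. Here the $T_i$ are independent copies of $T$.
\end{corollary}

The completion time is thus $\varepsilon^{-1+o(1)}$ at best with three evaluations, and $\varepsilon^{-2/3+o(1)}$ with four. The threshold also extends to bounded outputs.

\begin{prop}\label{prop:bounded}
If $\calD=\bR^m$, Theorem~\ref{thm:main} also holds for $q=\infty$. The estimator can be chosen so that $|W|\le C\|g\|_{C^{k-1}(B)}$, where the constant $C$ and the ball $B$ depend only on $k$, $m$ and a bound on the inputs.
\end{prop}

Both results are proved in Appendix~\ref{app:other}. Proposition~\ref{prop:bounded} has a consequence for Bernoulli factories. If $g$ is close enough to the constant $\frac12$ in $C^{k-1}(B)$, then $\frac12+W(g-\frac12)$ lies in $[0,1]$. Tossing a coin with this bias turns $u$-coins into a $g(u)$-coin. Conversely, a factory that works on a $C^j(B)$-neighborhood of $\frac12$ becomes, after an affine rescaling, an estimator as in Theorem~\ref{thm:lower} with $q=\infty$. For $\psi(t)=t$, condition \eqref{eq:test} then reads $k>3$. Hence \emph{a black-box Bernoulli factory whose expected number of tosses is bounded on such a neighborhood needs four evaluations of $g$, and four suffice.}

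\section{Examples}\label{sec:examples}

\subsection{Four evaluations}

For $k=4$ we have $d=2$ and $Jg(y,z)=2g(\frac{y+z}2)-\frac12\{g(y)+g(z)\}$. Put
\[
\gamma(y,v;z)=Jg(y,z)-\tfrac12\{Jg(y+v,z)+Jg(y-v,z)\}.
\]
With $v_i=\frac12(y_i^\sfO-y_i^\sfE)$, direct expansion gives
\begin{align*}
\Gamma g&=\gamma(y_1,v_1;y_2)+\tfrac12\gamma(y_2,v_2;y_1^\sfO)+\tfrac12\gamma(y_2,v_2;y_1^\sfE),\\
\gamma(y,v;z)&=\tfrac14\big(\nabla_{(y-z)/2}\nabla_v^2+\nabla_{v/2}^4\big)\,g\big(\tfrac{y+z}2-v\big).
\end{align*}
The fourth difference is a difference of two third differences. Identity \eqref{eq:kemperman} below writes the mixed difference as a signed sum of seven more.

For an exact comparison, take $g(x)=x^3$ without truncation, Gaussian inputs with variance $\sigma^2$, and blocks of size $M$. The usual antithetic difference is $-3y_1v_1^2$, with second moment $27(\mu^2+\sigma^2/M)\sigma^4M^{-2}$. The difference of order two is $\frac34(y_1-y_2)(v_1^2-v_2^2)$, with second moment $\frac92\sigma^6M^{-3}$.

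\subsection{Ratios of normalizing constants}

\citet{ww} write a ratio of Ising partition functions as $g(\mu)=\mu_1/\mu_2$, where $\mu_1,\mu_2>0$ are expectations of bounded functions, and estimate them with coupled Gibbs samplers. When the meeting times have geometric tails, the inputs and their running times have all moments. The inputs can be negative, so an average in the denominator can be close to zero. Assumption~\ref{ass:smooth} nevertheless holds for every $\beta$. Hence Theorem~\ref{thm:upper} and Corollary~\ref{cor:time} apply for every $k\ge3$. With $k=4$, the output and the running time can both have finite variance. With $k=6$, both can have finite third moments, since $2\cdot3\cdot(1-\frac13)<5$.

\section{Future works}\label{sec:future}

We have determined which moments are attainable, but have not optimized constants or run numerical experiments. The number $K$ of pieces grows quickly with $k$, and a more economical splitting would matter in practice. For procedures that are nonlinear or adaptive in $g$, our lower bound uses Property 2 of Theorem~\ref{thm:main}, and we do not know whether it can be dropped. Finally, one could let the number of evaluations grow with $T$. It would be interesting to find the slowest growth that allows a geometric tail for analytic $g$.

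\appendix
\section{Proofs}

\subsection{Splitting a rule}\label{app:split}

We use an identity usually attributed to Kemperman; see \citet[Chapter 5]{bs}. For vectors $v_1,\ldots,v_s$ and $F\subset[s]$, put $v_F=\sum_{j\in F}v_j$ and $v_F^*=-\sum_{j\in F}v_j/j$. Then
\begin{equation}\label{eq:kemperman}
\nabla_{v_1}\cdots\nabla_{v_s}=\sum_{\emptyset\ne F\subset[s]}(-1)^{|F|}\,\tau_{v_F}\nabla^s_{v_F^*}.
\end{equation}
To verify it, consider $\sum_{i=0}^s(-1)^i\binom si\prod_{j=1}^s\nabla_{(1-i/j)v_j}$. For $i\ge1$ the factor with $j=i$ is zero, so the sum equals the left side. Expanding each product as $\sum_F(-1)^{s-|F|}\tau_{v_F}\tau_{v_F^*}^i$ and summing over $i$ gives the right side.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $D$ be a common denominator of the $\alpha_{ij}$, and let $w_j=(y_j-y_e)/D$ for $j<e$. Since $\tau_{w_j}=1+\nabla_{w_j}$,
\[
\Lambda g=\sum_ic_i\prod_{j<e}(1+\nabla_{w_j})^{D\alpha_{ij}}g(y_e)=\sum_\nu f_\nu\prod_{j<e}\nabla_{w_j}^{\nu_j}\,g(y_e),\qquad f_\nu=\sum_ic_i\prod_{j<e}\binom{D\alpha_{ij}}{\nu_j}.
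\]
The sum over multi-indices $\nu$ is finite. The number $f_\nu$ is the value of the rule on the polynomial $x\mapsto\prod_{j<e}\binom{Dx_j}{\nu_j}$, of degree $|\nu|$, when $y_1,\ldots,y_e$ is the standard basis of $\bR^e$. Hence $f_\nu=0$ for $|\nu|<s$. In each remaining term, keep $s$ of the difference operators, expand the others into shifts, and apply \eqref{eq:kemperman}.
\end{proof}

\subsection{Bounding the pieces}\label{app:levels}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
Let $B$ be the ball in Assumption~\ref{ass:smooth}, let $G=\sup_B|g|$, and write $\beta=j+\alpha$. If $x$ and $x+(j+1)v$ lie in $B$, then
\[
|\nabla_v^{j+1}g(x)|=\Big|\int_{[0,1]^j}\nabla_vD^jg\big(x+(t_1+\cdots+t_j)v\big)[v,\ldots,v]\,dt\Big|\le C\|v\|^\beta .
\]
A difference of higher order is a finite signed sum of these, and $k-1\ge j+1$. So $|\nabla_v^{k-1}g|\le C\|v\|^\beta$, and likewise $|\nabla_v^2g|\le C\|v\|^{\beta'}$, whenever all the points involved lie in $B$.

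Fix a level $n$ and put $M=b2^n$. Let $V$ be the largest distance from $\mu$ to a half-block mean, or to a block mean if $n=0$. The Marcinkiewicz--Zygmund inequality gives $\|V\|_l\le CM^{-1/2}$. There is $c=c(k)\ge1$ such that every point used by a piece, or by $Jg_n(Y_1,\ldots,Y_d)$, is within $cV$ of $\mu$. In particular, every step $v$ has length at most $2cV$. Let $\calE=\{cV>\epsilon\}$. By Markov's inequality and $l>q\beta$,
\begin{equation}\label{eq:bad}
L_n\,\bP(\calE)^{1/q}\le C(1+\log M)M^{-l/(2q)}\le CM^{-\beta/2}.
\end{equation}

\emph{The pieces.} We always have $|\Delta_{n,i}|\le CL_n$. This proves the claimed bound when $\log M\le G$, since $M$ is then bounded. Otherwise $g_n=g$ on $B$, and also $g_{n-1}=g$ on $B$ if $n\ge1$. Off $\calE$, the pieces of $J(g_n-g_{n-1})$ therefore vanish. The other pieces are at most $CV^\beta$ if $n\ge1$, and at most $CV^{\beta'}$ if $n=0$. With \eqref{eq:bad}, we get $\|\Delta_{n,i}\|_q\le CM^{-\beta/2}$ for $n\ge1$, and $\|\Delta_{0,i}\|_q\le Cb^{-\beta'/2}$.

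\emph{The limit.} The weights in \eqref{eq:J} sum to one. For $\log M>G$, the quantity $|Jg_n(Y_1,\ldots,Y_d)-g(\mu)|$ is thus at most $CV$ off $\calE$, and at most $CL_n$ on $\calE$. Hence $e_n\to g(\mu)$.

\emph{The single evaluations.} If $\log b\le G$, then $b$ and $g_0$ are bounded, and the remaining claims are immediate. Otherwise $g_0=g$ on $B$. Then $|g_0(X_{n,i})-g(\mu)|$ is at most $CV$ off $\calE$, and at most $CL_n$ on $\calE$. The same holds for $\bar H$ with $n=0$, and \eqref{eq:bad} gives the second bound. If $\beta>1$, the Taylor remainder at $\bar H$ is at most $CV^{\beta'}$ off $\calE$. On $\calE$ it is at most $CL_0+CV\le CL_0+CV^{\beta'}$. This gives the last bound.
\end{proof}

\subsection{Lemmas for the lower bound}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
For smooth $g$ with $X(g)=(x_1,\ldots,x_k)$, let $z(g)\in\bR^k$ be the vector of divided differences $z_i=g[x_1,\ldots,x_i]$, confluent at repeated nodes. By Newton's formula, $x_1,\ldots,x_i$ and $z_1,\ldots,z_i$ determine the answers to the first $i$ queries. This remains true if repeated queries return successive derivatives. Since the seed and inputs are fixed, induction shows that $x_i$ is a Borel function of $(z_1,\ldots,z_{i-1})\in\bR^{i-1}$, and that $z(g)$ determines the whole run.

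We claim that $\Phi_h:Q\mapsto z(Q+h)$ is a measure-preserving Borel bijection from $\calP$ to $\bR^k$. Put $Q_1=Q$ and
\[
Q_{i+1}(x)=\frac{Q_i(x)-Q_i(x_i)}{x-x_i}.
\]
Then $Q_i$ has $k-i+1$ coefficients, and $Q_i(x_i)=Q[x_1,\ldots,x_i]$. Hence $z_i=Q_i(x_i)+h[x_1,\ldots,x_i]$, and $\Phi_h$ is the composition of the $k$ maps
\[
(z_1,\ldots,z_{i-1},Q_i)\longmapsto(z_1,\ldots,z_{i-1},z_i,Q_{i+1})
\]
of $\bR^k$. Fixing $z_1,\ldots,z_{i-1}$ fixes $x_1,\ldots,x_i$. The map $Q_i\mapsto(z_i,Q_{i+1})$ is then affine, with inverse
\[
Q_i(x)=z_i-h[x_1,\ldots,x_i]+(x-x_i)Q_{i+1}(x).
\]
Its matrix is triangular with ones on the diagonal. By Fubini's theorem, each of the $k$ maps is a measure-preserving Borel bijection. This proves the claim.

Set $Q^*=\Phi_0^{-1}(\Phi_h(Q))$. Then $z(Q^*)=z(Q+h)$, so the two runs coincide and have the same nodes $X$. Newton's formula gives $Q^*=\Pi_X(Q+h)=Q+\Pi_Xh$.
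\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Call a node far if $|x_i|>2$, and near otherwise. Let $\omega(x)=\prod(1-x/x_i)$, the product being over the far nodes. Its coefficients are bounded in terms of $k$, and $\omega\ge2^{-k}$ on $[0,1]$. So $\tilde h=h/\omega$, extended by zero outside $[0,1]$, is smooth and satisfies $\|\tilde h\|_{C^{k-1}}\le C_k\|h\|_{C^{k-1}}$.

Let $P$ interpolate $\tilde h$ at the near nodes, with $P=0$ if there are none. A divided difference of order $i$ is at most $\|\tilde h^{(i)}\|_\infty/i!$, so Newton's formula gives $\|P\|\le C_k\|\tilde h\|_{C^{k-1}}$. The polynomial $\omega P$ has degree less than $k$, and agrees with $h$ at all nodes, with multiplicity. Hence $\Pi_Xh=\omega P$.
\end{proof}

Differentiating the likelihood of a stopped sample goes back to \citet{wolfowitz}, and is also used by \citet{np}. The next proof is a finite-difference version, which needs integrability at only $a+1$ values of the mean.

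\begin{proof}[Proof of Lemma~\ref{lem:resolution}]
Consider a binary string of length $n\ge1$ with $S$ ones. Put $\ell(v)=v^S(1-v)^{n-S}$ and $R(v)=\sqrt n+|S-nv|\ge1$. We claim that
\begin{equation}\label{eq:lik}
|\nabla_t^a\ell(u)|\le C_{a,\delta}\sum_{i=0}^a\ell(u_i)\min\{1,tR(u_i)\}^a .
\end{equation}
If $tR(u_i)>\delta/(4a)$ for all $i$, this follows from the triangle inequality. Otherwise choose $v=u_i$ such that $R=R(v)$ satisfies $tR\le\delta/(4a)$. For complex $\zeta$ with $|\zeta|\le\delta/(2R)$,
\[
S\log\Big(1+\frac\zeta v\Big)+(n-S)\log\Big(1-\frac\zeta{1-v}\Big)=\frac{\zeta(S-nv)}{v(1-v)}+O\Big(\frac{n|\zeta|^2}{\delta^2}\Big)=O(1).
\]
Thus $|\ell(v+\zeta)|\le C\ell(v)$. Cauchy's estimate gives $|\ell^{(a)}(x)|\le C_{a,\delta}R^a\ell(v)$ for $|x-v|\le\delta/(4R)$. This range contains $[u,u+at]$. Hence $|\nabla_t^a\ell(u)|\le C_{a,\delta}(tR)^a\ell(v)$, which proves \eqref{eq:lik}.

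Given the seed, the expectation of $Z$ under $\bP_{u_i}$ is the sum of $Z\,\ell(u_i)$ over the strings at which the run stops. Apply \eqref{eq:lik} to each string and integrate over the seed. This proves the first assertion.

For the second, we use Theorem 21.1 of \citet{burkholder}. It states that if $\Phi$ is continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(2x)\le c\,\Phi(x)$, then every martingale $(f_n)$ with $f_0=0$ and increments $d_n$ satisfies
\[
\bE\,\Phi\big(\sup_n|f_n|\big)\le C\,\bE\,\Phi\Big(\big(\textstyle\sum_n\bE[d_n^2\mid\mathcal F_{n-1}]\big)^{1/2}\Big)+C\,\bE\,\Phi\big(\sup_n|d_n|\big),
\]
with $C$ depending only on $c$. Take $\Phi(x)=\psi(x^2)$ and $f_n=\sum_{i\le n\wedge T}(H_i-u)$, with the seed included in $\mathcal F_0$. The conditional variances sum to at most $T$, and $|d_n|\le1\le T$. So $\bE_u[\psi(f_T^2)]\le C\,\bE_u[\psi(T)]$. Finally, $\psi(R_u^2)\le C\{\psi(T)+\psi(f_T^2)\}$ by doubling.
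\end{proof}

\subsection{Other proofs}\label{app:other}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Apply Theorem~\ref{thm:upper} with $\psi(t)=t^{k-1}/\log^3(t+t_0)$, and average $M=1+\lfloor\var(W)/\varepsilon^2\rfloor$ replicates. Let $U$ be the running time of one replicate, and let $1\le r<k-1$. Algorithm~\ref{alg} chooses $T$ before it calls $\calS$, so Minkowski's inequality gives $\bE[U^r]\le C\,\bE[T^r]<\infty$. The expected total cost is $M\,\bE[U]$, and $\bE[\max_{i\le M}U_i]\le(M\,\bE[U^r])^{1/r}$.

Conversely, suppose $\bE_u[\max_{i\le M}T_i]\le CM^{1/r}$ for all $M$. Markov's inequality gives $\bP_u(T\le2CM^{1/r})^M\ge\frac12$, and so $\bP_u(T>2CM^{1/r})\le(\log2)/M$. If $r>k-1$, it follows that $\bE_u[T^{k-1}]$ is bounded over $\calB$. This contradicts Theorem~\ref{thm:lower} with $q=2$ and $\psi(t)=t^{k-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
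Necessity follows as before, since Theorem~\ref{thm:lower} allows $q=\infty$. For sufficiency, let $s=k-1$. Use Algorithm~\ref{alg} with $b=1$, with $p_n\propto2^{-ns/2}$, and without truncation, so that $g_n=g$. Condition \eqref{eq:test} gives $\bE[\psi(T)]<\infty$. Since the inputs are bounded, all evaluation points lie in a fixed ball $B$, and $e_n\to g(\mu)$ by bounded convergence.

We modify the pieces of each level $n\ge1$. For a permutation $\sigma$ of the $d2^n$ inputs, let $\Delta_{n,i}^\sigma$ be the piece computed from the permuted inputs. Let $V_\sigma$ be the largest distance from one of their half-block means to the overall mean. Put $w_\sigma=2^{-ns/2}+V_\sigma^s$. The coefficients of each step $v$ sum to zero, so $|\Delta_{n,i}^\sigma|\le C\|g\|_{C^s(B)}w_\sigma$.

Let $\bar w$ be the average of $w_\sigma$ over all $\sigma$. By Theorem 4 of \citet{hoeffding}, the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Applying this to each coordinate gives $\bar w\le C2^{-ns/2}$ for every realization of the inputs.

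Now draw $\sigma$ with probability proportional to $w_\sigma$, which needs no evaluation of $g$. Replace $\Delta_{n,i}$ by $\Delta_{n,i}^\sigma\bar w/w_\sigma$, and in both branches replace $X_{n,i}$ by the first point of the permuted piece. Given the inputs, the new piece has mean equal to the average of $\Delta_{n,i}^\sigma$ over $\sigma$. By exchangeability, its expectation is $\bE[\Delta_{n,i}]$. Its absolute value is at most $C\|g\|_{C^s(B)}\,p_n$. So the modified estimator is unbiased and has the stated bound.
\end{proof}

\end{document}
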